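# Wasserstein Distributionally Robust Bellman Updates without Nested Bisection: Exact Linear Time for $q\in\{1,2,\infty\}$ and One Logarithm for Every $q$

Claude

*Autonomous unpublished manuscript*

## Abstract

Value iteration for a Wasserstein distributionally robust Markov decision process (MDP) solves a convex program in every state. With $S$ states, $A$ actions and $N$ sampled kernels, this program has $\Theta(NAS)$ input entries. The nested bisection method of Yu et al. (2023) approximates its value at the price of two logarithmic accuracy factors, and needs a further solver for a subproblem that depends on the Wasserstein order $q$. We improve this result in two ways. For every $q\in[1,\infty)$, we compute the update to relative accuracy $\epsilon$ in time $\mathcal O(NAS\log(A/\epsilon))$, including all subproblems, with a constant independent of $q$ and of the radius. For $q\in\{1,2,\infty\}$, we compute the exact update, an optimal decision rule and worst-case kernels in time $\mathcal O(NAS)$, which is optimal. All algorithms are deterministic. For $q=2$, the bound also improves on the best published one for $s$-rectangular robust MDPs, which form the special case $N=1$.

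## 1 Introduction

The transition kernel of an MDP is usually estimated, and a policy optimized for the estimate can perform poorly. Robust MDPs guard against a set of kernels (Iyengar, 2005; Nilim and El Ghaoui, 2005; Wiesemann et al., 2013). Distributionally robust MDPs guard against a set of distributions over kernels (Xu and Mannor, 2010). When $N$ sampled kernels are available, a natural choice is a Wasserstein ball around their empirical distribution (Yang, 2017; Grand-Clément and Kroer, 2021).

The resulting Bellman update has three levels of coupling. The actions share a transportation budget, the samples of an action share a payoff constraint, and the coordinates of a sample sum to one. Yu et al. (2023, Theorems 4.4 and 4.5) bisect on the first two levels, with tolerances $\epsilon_1$ and $\epsilon_2$. They solve the third level by a routine of cost $h_q(S)$, which they supply for $q=1$ and $q=2$. The costs of the three levels multiply.

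We show that this multiplication can be avoided. The table lists the time per state, with $\Lambda=\log\epsilon_1^{-1}\log\epsilon_2^{-1}$. The column for Ho et al. (2026) omits any accuracy factors.

| Order | Yu et al. (2023) | Ho et al. (2026), $N=1$ only | This paper |
|---|---|---|---|
| $1\le q<\infty$ | $\mathcal O(h_q(S)NA\Lambda+AS)$ | | $\mathcal O(NAS\log(A/\epsilon))$ |
| $q=1$ | $\mathcal O(AS\log S+NAS\Lambda)$ | $\mathcal O(AS\log S)$ | $\Theta(NAS)$, exact |
| $q=2$ | $\mathcal O(NAS\Lambda\log S)$ | $\mathcal O(AS^2)$ | $\Theta(NAS)$, exact |
| $q=\infty$ | $\mathcal O(AS\log S+NAS)$, exact | | $\Theta(NAS)$, exact |

The main contributions are the rows for general $q$ and for $q=2$. For general $q$, we never restart an inner search. We carry the location and width of its near-optimal set from one outer iterate to the next. For $q=2$, we find an approximate median of the breakpoints of the problem without computing the breakpoints themselves. The cases $q=1$ and $q=\infty$ need only standard selection techniques.

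Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 treats general $q$, and Section 5 gives the exact algorithms and the lower bound. All proofs are in Appendix A.

**Notations** We write $[N]=\{1,\dots,N\}$ and $[x]_+=\max\{x,0\}$. The probability simplex in $\mathbb R^S$ is $\Delta_S$, the smallest entry of a vector $\boldsymbol b$ is $\min\boldsymbol b$, and the length of an interval $I$ is $|I|$. The median of a list is always taken to be one of its elements.

## 2 Related Work

Grand-Clément and Kroer (2021) solve Wasserstein distributionally robust MDPs by a first-order method whose cost is polynomial in $1/\epsilon$. The closest work is that of Yu et al. (2023), and we start from their decomposition over actions and samples.

For $N=1$ the model is an $s$-rectangular robust MDP. Fast updates are known for $L_1$ sets (Ho et al., 2018), $L_\infty$ sets (Behzadian et al., 2021) and $\phi$-divergences (Ho et al., 2022). Kumar et al. (2023) treat $L_q$ balls small enough for nonnegativity to be ignored. Ho et al. (2026) obtain the bounds in the table for weighted norms, and $\mathcal O(AS\log S)$ for the modified $\chi^2$-distance. For the 2-norm they trace a parametric simplex projection one breakpoint at a time. We use the same path and claim no novelty for its basic structure. Our contribution is to search $NA$ such paths jointly without tracing them. Asadi et al. (2026) and Zhong and Ye (2026) study a different question, the strongly polynomial solvability of entire robust MDPs whose ambiguity sets contain next-state distributions.

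Our exact algorithms belong to the prune-and-search tradition. We use linear-time selection (Blum et al., 1973), its application to knapsack problems (Balas and Zemel, 1980; Brucker, 1984; Zemel, 1984), and the pairing idea of Megiddo (1983) and Dyer (1984). Megiddo and Tamir (1993) solve separable quadratic programs in linear time when the number of equality constraints, or of sources in a transportation problem, is fixed. Here all three dimensions grow.

Among general methods, Dong et al. (2022) minimize decomposable convex functions with a nearly linear number of oracle calls, but with polynomial overhead in time. Interior-point methods for small treewidth run in nearly linear time, with additional polylogarithmic factors (Dong et al., 2021). Our count of outer steps, in which either a slope halves or an excess drops, follows the idea behind the analysis of Newton's method by Radzik (1992).

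## 3 Preliminaries

Fix a state $s$, a value vector $\boldsymbol v$, a discount factor $\lambda$ and a radius $\theta>0$. Put $\boldsymbol b_a=\boldsymbol r_{sa}+\lambda\boldsymbol v$, where $\boldsymbol r_{sa}\in\mathbb R^S$ holds the rewards. Let $\hat{\boldsymbol p}_a^i\in\Delta_S$, for $a\in[A]$ and $i\in[N]$, be the sampled transition probabilities at $s$. For $\boldsymbol p_a=(\boldsymbol p_a^i)_i\in(\Delta_S)^N$, define the payoff and the cost
$$
y_a(\boldsymbol p_a)=\frac1N\sum_i\boldsymbol b_a^\top\boldsymbol p_a^i,\qquad c_a(\boldsymbol p_a)=\frac1N\sum_i\|\boldsymbol p_a^i-\hat{\boldsymbol p}_a^i\|_q^q .
$$
For $q<\infty$, call $\boldsymbol p$ *feasible* if $\sum_a c_a(\boldsymbol p_a)\le B:=\theta^q$. For $q=\infty$, require instead $\|\boldsymbol p_a^i-\hat{\boldsymbol p}_a^i\|_\infty\le\theta$ for all $a,i$. The distributionally robust Bellman update is
$$
\gamma^\star=[\mathfrak T(\boldsymbol v)]_s=\max_{\boldsymbol\pi\in\Delta_A}\ \min_{\boldsymbol p\text{ feasible}}\ \sum_a\pi_a\,y_a(\boldsymbol p_a).\tag{1}
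$$
A decision rule $\boldsymbol\pi$ *guarantees* $\gamma$ if its inner minimum is at least $\gamma$.

We use the following consequences of the minimax theorem (Yu et al., 2023, Propositions 4.1, 4.2 and 4.6). For $q<\infty$,
$$
\gamma^\star=\min\{\gamma:F(\gamma)\le B\},\qquad F=\sum_aF_a,\qquad F_a(\gamma)=\min\{c_a(\boldsymbol p_a):y_a(\boldsymbol p_a)\le\gamma\}.\tag{2}
$$
With $\hat y_a=y_a(\hat{\boldsymbol p}_a)$, the value $\gamma^\star$ lies between $\underline\gamma=\max_a\min\boldsymbol b_a$ and $\bar\gamma=\max_a\hat y_a$. Each $F_a$ is convex and nonincreasing, and $F(\bar\gamma)=0$. For $q=\infty$,
$$
\gamma^\star=\max_a\frac1N\sum_i\min\{\boldsymbol b_a^\top\boldsymbol p:\boldsymbol p\in\Delta_S,\ \|\boldsymbol p-\hat{\boldsymbol p}_a^i\|_\infty\le\theta\}.\tag{3}
$$

Time means the number of arithmetic operations and comparisons on real numbers. Section 4 also charges unit cost for the powers $x^q$ and $x^{1/(q-1)}$. Section 5 needs one square root when $q=2$.

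## 4 A Path-Following Algorithm for Distributionally Robust Bellman Update

Let $q\in[1,\infty)$ and $\epsilon\in(0,1/2]$, and put $R=\max_{a,j}b_{aj}-\min_{a,j}b_{aj}$. The case $R=0$ is trivial. After a shift and a rescaling, we may therefore assume that all $b_{aj}$ lie in $[0,1]$.

### 4.1 A truncated dual problem

Put $\bar\alpha=B/\epsilon$ and $X=[-\bar\alpha,\bar\alpha]$. For $\alpha\in[0,\bar\alpha]$ and $\mu\in X$, define
$$
\Phi_a^i(\alpha,\mu)=-\mu+\sum_{j=1}^S\max_{0\le x\le1}\big\{(\mu-\alpha b_{aj})x-|x-\hat p^i_{aj}|^q\big\}.
$$
This function is jointly convex and can be evaluated in time $\mathcal O(S)$. Indeed, for $q>1$ each maximizer is a stationary point clipped to $[0,1]$, and for $q=1$ one of $0,\hat p^i_{aj},1$ is a maximizer. Define further
$$
H_a^i(\alpha)=\min_{\mu\in X}\Phi_a^i(\alpha,\mu),\qquad H_a=\frac1N\sum_iH_a^i,\qquad \psi_{a,\gamma}(\alpha)=\alpha\gamma+H_a(\alpha),
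$$
$$
G_a(\gamma)=-\min_{0\le\alpha\le\bar\alpha}\psi_{a,\gamma}(\alpha),\qquad G=\sum_aG_a .
$$
For a continuous convex function $f$ on a compact interval, write $\operatorname{Lev}(f,\eta)=\{x:f(x)\le\min f+\eta\}$. The algorithm tracks the near-optimal sets
$$
M_a^i(\alpha,\zeta)=\operatorname{Lev}(\Phi_a^i(\alpha,\cdot),\zeta)\subseteq X,\qquad L_a(\gamma,\eta)=\operatorname{Lev}(\psi_{a,\gamma},\eta)\subseteq[0,\bar\alpha].
$$

**Proposition 4.1.** *Suppose that $B+A\eta\le G(\gamma)\le(1+\epsilon)B$, and let $\alpha_a\in L_a(\gamma,\eta)$ be positive. Then the rule $\pi_a=\alpha_a/\sum_{a'}\alpha_{a'}$ guarantees $\gamma$, and $\gamma\le\gamma^\star\le\gamma+3\epsilon$.*

### 4.2 Moving the near-optimal sets

Consider one sample and omit the indices $a,i$. A *$\zeta$-frame at $\alpha$* consists of an interval $Q\subseteq X$ and a number $\hat H$ such that
$$
M(\alpha,\zeta)\subseteq Q,\qquad |Q|\le4|M(\alpha,\zeta)|,\qquad H(\alpha)\le\hat H\le H(\alpha)+\zeta .
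$$

**Proposition 4.2.** *Given an interval $Q_0$ with $M(\alpha,\zeta)\subseteq Q_0\subseteq X$, a $\zeta$-frame at $\alpha$ can be computed in time $\mathcal O(S\,|Q_0|/|M(\alpha,\zeta)|)$.*

Two frames predict a third. The quality of the prediction depends on how far $H$ is from being affine. On an interval $I=[l,u]$ we measure this by
$$
\beta(H;I)=H(l)+H(u)-2H\big(\tfrac{l+u}2\big).
$$

**Proposition 4.3.** *There is a procedure that takes $\zeta$-frames at two points $\alpha_1\ne\alpha_2$, a point $\alpha\in[0,\bar\alpha]$ and $\zeta'\in\{\zeta,\zeta/2\}$, and returns a $\zeta'$-frame at $\alpha$. Suppose that an interval $I\subseteq[0,\bar\alpha]$ contains the three points at distance at least $|I|/\rho$ from its ends, and that $|\alpha_1-\alpha_2|\ge|I|/\rho$. Then the procedure takes time $\mathcal O(\rho^2S(1+\beta(H;I)/\zeta))$. It does not need to know $I$ or $\rho$.*

This cost can be large for an individual sample. However, $\beta$ is linear in $H$, so the total cost over the $N$ samples is controlled by $\beta(H_a;I)$. That quantity is small when $I$ is a near-optimal set of the action.

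A *$(\gamma,\eta)$-configuration* of action $a$ consists of the following data.

- Two *anchors* $\alpha_{a,1}<\alpha_{a,2}$ that cut $L_a(\gamma,\eta)$ into three parts, each of length at least $|L_a(\gamma,\eta)|/16$.
- An $(\eta/8)$-frame for every sample at each anchor.

We write $\hat H_a$ for the average of the $N$ frame values at a point.

**Proposition 4.4.** *Let $|\gamma'-\gamma|\cdot|L_a(\gamma,\eta)|\le\eta/2$ and $\eta'\in\{\eta,\eta/2\}$. A $(\gamma,\eta)$-configuration of action $a$ can be converted into a $(\gamma',\eta')$-configuration in time $\mathcal O(NS)$.*

We call one such conversion a *move*.

### 4.3 The algorithm

**Algorithm 1: Path following for the update (1)**

*Initialization.* Set $\gamma=-1$ and $\eta=\bar\alpha/2$. Give each action the anchors $\bar\alpha-\eta/3$ and $\bar\alpha-\eta/6$. Compute their frames by Proposition 4.2 with $Q_0=X$.

*Iteration.* Compute $\hat G=-\sum_a\big(\alpha_{a,1}\gamma+\hat H_a(\alpha_{a,1})\big)$, carry out the first step below that applies, and repeat.

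1. **Advance.** If $\hat G\ge B+33A\eta$, put $t=4A\eta/\sum_a\alpha_{a,2}$ and $n_a=\lceil16\alpha_{a,2}t/\eta\rceil$. Take each action $a$ from $\gamma$ to $\gamma+t$ in $n_a$ equal moves. Set $\gamma\leftarrow\gamma+t$.
2. **Refine.** If $35A\eta>\epsilon B$, move each action to $(\gamma,\eta/2)$. Set $\eta\leftarrow\eta/2$.
3. **Stop.** Return $\gamma$ and $\pi_a=\alpha_{a,1}/\sum_{a'}\alpha_{a',1}$.

In the original units, the result is as follows.

**Theorem 4.5.** *For every $q\in[1,\infty)$, $\theta>0$ and $\epsilon\in(0,1/2]$, Algorithm 1 returns $\gamma$ with $\gamma\le\gamma^\star\le\gamma+3\epsilon R$ and a decision rule that guarantees $\gamma$. It runs in time*
$$
\mathcal O\big(NAS\log(A/\epsilon)\big),
$$
*where the implied constant is absolute.*

Since $h_q(S)=\Omega(S)$, this saves a logarithmic factor over nested bisection even if that method is granted an exact linear-time solver for its subproblem. It also removes the dependence on the radius: the error bound of Yu et al. (2023) requires $\epsilon_2$ to scale with $\theta^q/A$.

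## 5 Exact Algorithms in Linear Time

For $q\in\{1,2\}$ the functions $F_a$ are piecewise quadratic. We look for the piece of $F$ that contains $\gamma^\star$. We assume $\underline\gamma<\bar\gamma$ in these two cases. Otherwise $\gamma^\star=\underline\gamma$, the samples themselves are worst-case kernels, and an action attaining $\max_a\min\boldsymbol b_a$ is optimal.

A number $x$ is a *$\delta$-splitter* of a nonempty finite multiset $E$ if at least $\delta|E|$ elements are $\le x$ and at least $\delta|E|$ elements are $\ge x$.

Suppose that action $a$ has a finite multiset $E_a$ of *events* with the following property: $F_a$ is a polynomial of degree at most two on each closed interval $J\subseteq[\underline\gamma,\bar\gamma]$ that has no event in its interior. A *summary* of $a$ on $J$ is a data structure that stores the number $m$ of events in the interior of $J$ and supports each of these operations in time $\mathcal O(1+m)$:

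- **(S1)** If $m>0$, return a $1/20$-splitter of these events.
- **(S2)** Evaluate $F_a$ at a given point of $J$.
- **(S3)** Produce a summary on a given subinterval of $J$.
- **(S4)** If $m=0$, return the polynomial $F_a|_J$.

The events themselves need not be known.

**Proposition 5.1.** *Given summaries of all actions on $[\underline\gamma,\bar\gamma]$, the value $\gamma^\star$ can be computed exactly in time $\mathcal O(A+\sum_a|E_a|)$.*

### 5.1 1-Wasserstein ambiguity set

Here $F_a$ is the value of a fractional knapsack problem. This is the greedy structure familiar from $L_1$ robust MDPs and also used by Yu et al. (2023). Selection can take the place of sorting.

**Theorem 5.2.** *For $q=1$, the value $\gamma^\star$, an optimal decision rule and worst-case kernels can be computed exactly in time $\mathcal O(NAS)$.*

### 5.2 2-Wasserstein ambiguity set

Fix an action and a sample, and omit their indices. For $\alpha\ge0$, let $\boldsymbol p(\alpha)$ minimize $\|\boldsymbol p-\hat{\boldsymbol p}\|_2^2+2\alpha\boldsymbol b^\top\boldsymbol p$ over $\Delta_S$. The optimality conditions give
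$$
p_j(\alpha)=[z_j(\alpha)]_+,\qquad z_j(\alpha)=\hat p_j+\mu(\alpha)-\alpha b_j,\qquad\sum_j[z_j(\alpha)]_+=1,\tag{4}
$$
where the last equation determines $\mu(\alpha)$ uniquely. The *exit time* of coordinate $j$ is $\tau_j=\sup\{\alpha>0:z_j(\alpha)>0\}$, with $\sup\emptyset=0$. Let $g(\alpha)$ and $C(\alpha)$ be the payoff and the cost of the action when each of its $N$ samples follows (4).

**Proposition 5.3.**

1. *Each $z_j$ is concave. If $\tau_j>0$, then $\operatorname{sign}z_j(\alpha)=\operatorname{sign}(\tau_j-\alpha)$ for all $\alpha>0$.*
2. *Every sample has a coordinate with $\tau_j=\infty$. In time $\mathcal O(S)$ one can decide which of its exit times are zero and which are infinite.*
3. *Let $T$ be the largest finite exit time of the action, or $0$ if there is none. Then $g$ is continuous, strictly decreasing on $[0,T]$, and equal to $\min\boldsymbol b$ on $[T,\infty)$.*

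Relative to an interval $I$ with ends $0\le l\le u\le\infty$, call a coordinate *dropped* if $\tau_j\le l$, *pending* if $l<\tau_j<u$, and *retained* otherwise. A *table* of the action on $I$ stores the following.

- For each sample with a pending coordinate: the list of its pending coordinates, the sums of $1,\hat p_j,b_j,b_j^2,b_j\hat p_j$ over its retained coordinates, and the sum of $\hat p_j^2$ over its dropped coordinates.
- For all other samples together: their contributions to $g$ and $C$. These are affine and quadratic on $I$, respectively.

The first part of the next result is the key step.

**Proposition 5.4.** *Given a table on $I$ with $m$ pending coordinates, each of the following takes time $\mathcal O(1+m)$:*

1. *finding a $1/10$-splitter of the pending exit times, if $m>0$;*
2. *evaluating $g$ and $C$ at a point of $I$, or restricting the table to a subinterval;*
3. *computing $\alpha(\gamma)=\min\{\alpha\ge0:g(\alpha)\le\gamma\}$, if it is known to lie in $I$.*

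**Theorem 5.5.** *For $q=2$, the value $\gamma^\star$, an optimal decision rule and worst-case kernels can be computed exactly in time $\mathcal O(NAS)$.*

### 5.3 ∞-Wasserstein ambiguity set

Each inner problem in (3) is a fractional knapsack problem.

**Theorem 5.6.** *For $q=\infty$, the value $\gamma^\star$, an optimal decision rule and worst-case kernels can be computed exactly in time $\mathcal O(NAS)$.*

### 5.4 Optimality

For an update computed from the samples, with no preprocessing, the three exact bounds are tight.

**Proposition 5.7.** *Let $q\in[1,\infty]$ and $S\ge2$. Every deterministic algorithm that computes (1) exactly reads at least $NA(S-1)$ sample entries on some input.*

## 6 Conclusion

For $q\in\{1,2,\infty\}$, an exact Wasserstein distributionally robust Bellman update costs a constant multiple of reading its input. For every other order, one logarithmic factor suffices. We do not know whether that factor is necessary. These are complexity results, and we report no experiments. The constants in Algorithm 1 were chosen to keep the proof short and are too large for direct practical use.

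## A Appendix: Proofs and Algorithms

### A.1 Proofs of results in Section 4

We use two elementary consequences of convexity. Let $x^\circ$ minimize $f$, and let $\ell=|\operatorname{Lev}(f,\eta)|$, which is positive by continuity.

- **(L1)** For $k\ge1$, we have $|\operatorname{Lev}(f,k\eta)|\le k\ell$. To see this, shrink $\operatorname{Lev}(f,k\eta)$ towards $x^\circ$ by the factor $k$.
- **(L2)** Outside $\operatorname{Lev}(f,\eta)$, the function grows away from $x^\circ$ at rate at least $\eta/\ell$, and $f(x)-f(x^\circ)\ge\eta|x-x^\circ|/\ell$. This holds because $f=\min f+\eta$ at the end of $\operatorname{Lev}(f,\eta)$ that lies between $x^\circ$ and $x$.

Next we identify $H_a$. The $j$th maximum in $\Phi_a^i$ is a convex function of $\mu-\alpha b_{aj}$ with subgradient $\hat p^i_{aj}$ at zero. Since $b_{aj}\in[0,1]$, the function $\Phi_a^i(\alpha,\cdot)$, viewed on all of $\mathbb R$, is nonincreasing for $\mu\le0$ and nondecreasing for $\mu\ge\alpha$. It therefore has a global minimizer in $[0,\alpha]\subseteq X$. Lagrangian duality for the constraint $\sum_jp_j=1$ now gives
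$$
-H_a(\alpha)=\min_{\boldsymbol p_a\in(\Delta_S)^N}\{c_a(\boldsymbol p_a)+\alpha y_a(\boldsymbol p_a)\}.\tag{5}
$$
In particular, $H_a(0)=0$ and all slopes of $H_a$ lie in $[-1,0]$.

**Proof of Proposition 4.1.** For feasible $\boldsymbol p$, equation (5) gives
$$
B+\sum_a\alpha_a\big(y_a(\boldsymbol p_a)-\gamma\big)\ \ge\ -\sum_a\psi_{a,\gamma}(\alpha_a)\ \ge\ G(\gamma)-A\eta\ \ge\ B .
$$
Hence $\boldsymbol\pi$ guarantees $\gamma$, and $\gamma\le\gamma^\star$.

By (5) and the minimax theorem,
$$
G_a(\gamma)=\min_{\boldsymbol p_a}\{c_a(\boldsymbol p_a)+\bar\alpha[y_a(\boldsymbol p_a)-\gamma]_+\}.
$$
Let $\boldsymbol p$ collect the minimizers. Its total cost is at most $(1+\epsilon)B$, and each of its payoffs is at most $\gamma+(1+\epsilon)B/\bar\alpha\le\gamma+2\epsilon$. By convexity of the cost, $(\boldsymbol p+\epsilon\hat{\boldsymbol p})/(1+\epsilon)$ is feasible. Its payoffs exceed those of $\boldsymbol p$ by at most $\epsilon$. Thus $\gamma^\star\le\gamma+3\epsilon$. □

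**Proof of Proposition 4.2.** Write $f=\Phi(\alpha,\cdot)$ and $M=M(\alpha,\zeta)$. Evaluate $f$ on uniform grids of $Q_0$ with $2,4,8,\dots$ cells. On each grid let $\hat H$ be the least value, and call a grid point *good* if its value is at most $\hat H+\zeta$. Stop as soon as at least three points are good. All grid points in $M$ are good, so this happens at the latest when the spacing is at most $|M|/3$. This proves the time bound.

By convexity, the good points are consecutive. Let $Q$ be their convex hull, extended by one cell on each side and intersected with $Q_0$. The interval $\{f\le\hat H+\zeta\}\cap Q_0$ contains $M$ and the good points, and it contains no other grid point. Hence $M\subseteq Q$.

Since there are at least three good points, each cell of $Q$ has a good endpoint $x$ whose grid neighbor $x'$ outside the cell is also good. On that cell, convexity gives
$$
f\ge f(x)-[f(x')-f(x)]_+\ge\hat H-\zeta .
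$$
Thus $\min f\le\hat H\le\min f+\zeta$. The hull of the good points therefore lies in $\operatorname{Lev}(f,2\zeta)$, and by (L1) its length is at most $2|M|$. It has at least two cells, so $|Q|\le4|M|$. □

**Proof of Proposition 4.3.** *The procedure.* Let $Q_1,Q_2$ be the intervals of the given frames and $\mu_1,\mu_2$ their midpoints. Evaluate at $\alpha$ the affine function through $(\alpha_1,\mu_1)$ and $(\alpha_2,\mu_2)$, and let $\bar\mu$ be the nearest point of $X$ to the result. Try $\omega=|Q_1|,2|Q_1|,4|Q_1|,\dots$ until, for each of the two signs,
$$
\bar\mu\pm2\omega\notin X\quad\text{or}\quad\Phi(\alpha,\bar\mu\pm2\omega)>\Phi(\alpha,\bar\mu\pm\omega)+\zeta'.\tag{6}
$$
By convexity, $Q_0=[\bar\mu-2\omega,\bar\mu+2\omega]\cap X$ then contains $M(\alpha,\zeta')$. Apply Proposition 4.2 to $Q_0$. The output is a valid frame whether or not a suitable $I$ exists.

*Widths.* Let $\chi$ be the affine function that agrees with $H$ at the ends of $I$. The function $\chi-H$ is concave and nonnegative on $I$, so it is at most twice its midpoint value. That is, $\chi-H\le\beta(H;I)$. Put $k=1+\beta(H;I)/\zeta$, and consider the compact convex set
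$$
K=\{(\alpha',\mu)\in I\times X:\Phi(\alpha',\mu)\le\chi(\alpha')+\zeta\}.
$$
Its slices satisfy $M(\alpha',\zeta)\subseteq K(\alpha')\subseteq M(\alpha',k\zeta)$. The length of the slice is a concave function of $\alpha'$. Let $W$ be its maximum. At distance at least $|I|/\rho$ from the ends of $I$, the length is at least $W/\rho$. By (L1),
$$
\frac W{\rho k}\le|M(\alpha',\zeta)|\le W\qquad\text{for }\alpha'\in\{\alpha_1,\alpha_2,\alpha\}.\tag{7}
$$

*Location.* Joining points of the two end slices gives an affine function $e$ whose graph over $I$ lies in $K$. For $r=1,2$ we have $|\mu_r-e(\alpha_r)|\le|Q_r|/2+W\le3W$. Hence
$$
|\bar\mu-e(\alpha)|\le3W\,\frac{|\alpha-\alpha_1|+|\alpha-\alpha_2|}{|\alpha_1-\alpha_2|}\le6\rho W .
$$
So $M(\alpha,\zeta')\subseteq K(\alpha)$ lies within distance $7\rho W$ of $\bar\mu$.

*Time.* By (L2), $\Phi(\alpha,\cdot)$ grows at rate at least $\zeta'/W$ outside $M(\alpha,\zeta')$. Thus (6) holds whenever $\omega>7\rho W$. By (7), the first trial value lies in $[W/(\rho k),4W]$. The doubling therefore ends after $\mathcal O(\log(2\rho^2k))$ trials, with $\omega\le14\rho W$. Finally, $|Q_0|\le56\rho W$, while $|M(\alpha,\zeta')|\ge W/(2\rho k)$ by (7) and (L1). Proposition 4.2 then takes time $\mathcal O(\rho^2kS)$. □

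**Proof of Proposition 4.4.** Omit the index $a$ from $\psi$, $L$ and the anchors. Put $L=L(\gamma,\eta)$, $\ell=|L|$, $L'=L(\gamma',\eta')$ and $I=L(\gamma,2\eta)$. By (L1), $|I|\le2\ell$.

*Comparing the sets.* Let $\alpha^\circ$ minimize $\psi_\gamma$. Put $f=\psi_\gamma-\min\psi_\gamma$ and $\tilde f(\alpha)=f(\alpha)+(\gamma'-\gamma)(\alpha-\alpha^\circ)$. Then $\tilde f$ differs from $\psi_{\gamma'}$ by a constant. On $L$ we have $|\tilde f-f|\le\eta/2$, and outside $L$ property (L2) gives $|\tilde f-f|\le f/2$. Hence $\min\tilde f\in[-\eta/2,0]$. It follows that $L(\gamma',\eta)\subseteq I$ and $L\subseteq L(\gamma',2\eta)$. With (L1), we obtain
$$
L'\subseteq I,\qquad|L'|\ge\ell/4 .
$$

*The grid.* Let $h=(\alpha_2-\alpha_1)/128$ and $\rho=4096$. Since $\ell/16\le\alpha_2-\alpha_1\le\ell$,
$$
|I|/\rho\le h\le|L'|/32 .
$$
Consider the points $\alpha_1+nh\in[0,\bar\alpha]$ with $n$ an integer and $|n|\le\rho$. They include every point of $\alpha_1+h\mathbb Z$ in $I$. Call a grid point *deep* if it lies in $I$ at distance at least $h$ from both ends.

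At a deep point, Proposition 4.3 applies to every sample with this $I$ and $\rho$, and with $\zeta=\eta/8$ and $\zeta'=\eta'/8$. Moreover,
$$
\frac1N\sum_i\beta(H_a^i;I)=\beta(\psi_\gamma;I)\le4\eta .
$$
So all $N$ frames at a deep point are obtained within $C_0NS$ operations, for an absolute constant $C_0$.

The algorithm does not know which points are deep. It runs the computation at every grid point and abandons any point that exceeds $C_0NS$ operations. This takes time $\mathcal O(NS)$. Every deep point is completed. Every completed point has valid frames, and hence an estimate $\hat\psi\in[\psi_{\gamma'},\psi_{\gamma'}+\eta'/8]$.

*The new anchors.* Let $\hat m$ be the least estimate. By (L1), $L(\gamma',\eta'/8)$ has length at least $|L'|/8\ge4h$, so it contains a deep point. Therefore
$$
\min\psi_{\gamma'}\le\hat m\le\min\psi_{\gamma'}+\eta'/4 .
$$
Call a completed point *good* if $\hat\psi\le\hat m+3\eta'/4$. Every good point lies in $L'$. Conversely, every deep point of $L(\gamma',\eta'/2)$ is good, and this interval has length at least $|L'|/2$. The two extreme good points are thus at least $|L'|/2-4h\ge3|L'|/8$ apart.

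Trisect the segment between them, and round the two cut points to the nearest grid points. The rounded points cut $L'$ into three parts, each of length at least $|L'|/8-h\ge|L'|/16\ge h$. In particular they are deep, so their frames have been computed. They serve as the new anchors. □

**Proof of Theorem 4.5.** We show that at the start of every iteration all actions have $(\gamma,\eta)$-configurations and
$$
B+A\eta\le G(\gamma)\le B+70A\eta.\tag{8}
$$

*Initialization.* The function $\psi_{a,-1}$ vanishes at zero and has slopes in $[-2,-1]$. So $G_a(-1)\in[\bar\alpha,2\bar\alpha]=[2\eta,4\eta]$. Since $\eta=B/(2\epsilon)\ge B$, (8) holds. Also $L_a(-1,\eta)=[\bar\alpha-\ell,\bar\alpha]$ for some $\ell\in[\eta/2,\eta]$, so the initial anchors are valid.

The function $\Phi_a^i(\alpha,\mu)+\mu$ is nondecreasing in $\mu$. If $\mu^\circ\in[0,\alpha]$ minimizes $\Phi_a^i(\alpha,\cdot)$ and $\zeta=\eta/8=\bar\alpha/16$, it follows that $[\mu^\circ-\zeta,\mu^\circ]\subseteq M_a^i(\alpha,\zeta)$. Hence $|X|/|M_a^i(\alpha,\zeta)|\le32$, and initialization takes time $\mathcal O(NAS)$.

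*The upper ends.* Let $u_a(\gamma,\eta)=\max L_a(\gamma,\eta)$ and $U=\sum_au_a$. If $l\ge0$ is the lower end of $L_a$, then $\alpha_{a,2}-l\ge|L_a|/8$. Therefore
$$
\alpha_{a,2}\le u_a\le8\alpha_{a,2}.\tag{9}
$$
Clearly $u_a$ does not increase when $\eta$ decreases. It also does not increase when $\gamma$ increases. Indeed, if $\alpha^\circ$ minimizes $\psi_{a,\gamma}$, $\alpha>u_a(\gamma,\eta)$ and $\gamma'\ge\gamma$, then
$$
\psi_{a,\gamma'}(\alpha)-\psi_{a,\gamma'}(\alpha^\circ)\ge\psi_{a,\gamma}(\alpha)-\psi_{a,\gamma}(\alpha^\circ)>\eta .
$$

*Cost of an iteration.* Consider an advance, and let $\alpha_{a,2}$ be the anchor at its start. Throughout the advance, $|L_a|\le u_a\le8\alpha_{a,2}$. Each move changes $\gamma$ by at most $\eta/(16\alpha_{a,2})$, so Proposition 4.4 applies. The number of moves is $\sum_an_a\le65A$. A refinement makes $A$ moves. Every iteration thus takes time $\mathcal O(NAS)$.

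*The invariant.* The definition of a configuration gives $G-2A\eta\le\hat G\le G$. In an advance, (9) gives $4A\eta\le tU\le32A\eta$. Evaluating $\psi_{a,\gamma+t}$ at a minimizer of $\psi_{a,\gamma}$ shows that
$$
0\le G(\gamma)-G(\gamma+t)\le tU\le32A\eta .
$$
An advance starts from $G\ge B+33A\eta$, so it preserves (8). If no advance is made, then $G<B+35A\eta$, so halving $\eta$ preserves (8). At termination, $B+A\eta\le G<B+35A\eta\le(1+\epsilon)B$. Proposition 4.1 then proves the claims about the output.

*Number of iterations.* The tolerance $\eta$ starts at $B/(2\epsilon)$ and is halved only while $\eta>\epsilon B/(35A)$. So there are $\mathcal O(\log(A/\epsilon))$ refinements.

Now consider an advance, and let $u_a'$ and $U'$ be the values after it. We have
$$
G_a(\gamma)\ge-\psi_{a,\gamma}(u_a')=-\psi_{a,\gamma+t}(u_a')+tu_a'\ge G_a(\gamma+t)-\eta+tu_a' .
$$
Summing gives $G(\gamma)-G(\gamma+t)\ge tU'-A\eta$. Since $tU\ge4A\eta$, either $U'\le U/2$, or $G$ decreases by at least $A\eta$.

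By (8), the second case occurs at most 69 times for each value of $\eta$. For the first case, recall that $U$ never increases and is initially at most $AB/\epsilon$. Since $\gamma\ge-1$ and $H_a(\alpha)\ge-\alpha$, we have $G_a(\gamma)\le2u_a$. By (8), $U\ge B/2$ throughout. The first case therefore occurs at most $\log_2(2A/\epsilon)$ times. In total there are $\mathcal O(\log(A/\epsilon))$ iterations. □

### A.2 Proofs of results in Section 5

Selection and weighted selection take linear time (Blum et al., 1973; Balas and Zemel, 1980). We also use two standard consequences.

**Pooling.** Suppose that a multiset is partitioned into nonempty groups, each with a known $\delta$-splitter. Take the weighted median of these splitters, with the group sizes as weights. Groups holding at least half of the elements have their splitter at or below it, and likewise at or above it. It is therefore a $\delta/2$-splitter of the whole multiset.

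**Median search** (Brucker, 1984). Let a function be the sum of an affine function and of $m$ positive parts of affine functions. Suppose that on a known interval it is negative to the left of a root and positive to the right. The root can be found in time $\mathcal O(1+m)$. To do so, test the median of the kinks inside the interval and shrink the interval accordingly. Then merge into the affine part all terms whose kink is no longer inside, and repeat.

**Proof of Proposition 5.1.** If $F(\underline\gamma)\le B$, return $\underline\gamma$. Otherwise maintain an interval $J=[\gamma_1,\gamma_2]$ with $F(\gamma_1)>B\ge F(\gamma_2)$, starting from $[\underline\gamma,\bar\gamma]$. Once an action has no event in the interior of $J$, add its polynomial (S4) to a running sum and discard the action.

Suppose that $m>0$ events remain in the interior of $J$. Then at most $m$ actions remain. By (S1) and pooling, find a $1/40$-splitter of these events. It lies in the interior of $J$. Evaluate $F$ there by (S2), replace the appropriate end of $J$, and apply (S3). This round takes time $\mathcal O(m)$ and removes at least $m/40$ events, so the total time is a geometric sum.

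When no event remains, $F$ is a known polynomial of degree at most two on $J$. Since $F$ is convex and $F(\bar\gamma)=0$, it is strictly decreasing wherever it is positive. So $F=B$ has exactly one root in $J$, and by (2) this root is $\gamma^\star$. □

**Recovering the solution.** Minimizers in the definitions of the $F_a(\gamma^\star)$ are jointly feasible and keep every payoff at or below $\gamma^\star$. They are thus worst-case kernels. If $\gamma^\star=\underline\gamma$, an action attaining $\max_a\min\boldsymbol b_a$ is optimal.

Otherwise $F(\gamma^\star)=B$. Suppose that we have numbers $\sigma_a\ge0$ with
$$
c_a(\boldsymbol p_a)\ge F_a(\gamma^\star)-\sigma_a\big(y_a(\boldsymbol p_a)-\gamma^\star\big)\qquad\text{for all }\boldsymbol p_a.\tag{10}
$$
Summing (10) gives $\sum_a\sigma_a(y_a(\boldsymbol p_a)-\gamma^\star)\ge0$ for every feasible $\boldsymbol p$. Summing it at $\boldsymbol p=\hat{\boldsymbol p}$ shows that $\boldsymbol\sigma\ne\boldsymbol0$. Hence $\boldsymbol\sigma/\sum_a\sigma_a$ is an optimal decision rule.

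#### A.2.1 Proof of results in Section 5.1

**Proof of Theorem 5.2.** Fix an action and omit its index. Put $d_j=b_j-\min\boldsymbol b$ and $w_j=\frac1N\sum_i\hat p_j^i$, which takes time $\mathcal O(NS)$. We claim that
$$
F_a(\gamma)=\min\Big\{2\sum_jx_j:\ \sum_jd_jx_j\ge\hat y-\gamma,\ 0\le x_j\le w_j\Big\}.\tag{11}
$$
Given kernels, the choice $x_j=\frac1N\sum_i[\hat p^i_j-p^i_j]_+$ satisfies $2\sum_jx_j=c$ and $\sum_jd_jx_j\ge\hat y-y$. Conversely, given $\boldsymbol x$, move the fraction $x_j/w_j$ of coordinate $j$ in every sample to a fixed minimizer of $\boldsymbol b$, for each $j$ with $w_j>0$. This costs at most $2\sum_jx_j$ and lowers the payoff by $\sum_jd_jx_j$. This proves (11).

Keep only the items with $d_jw_j>0$. For the analysis, number them by decreasing $d_j$, with ties broken by index. The events are $e_k=\hat y-\sum_{l\le k}d_lw_l$ for $k\ge0$, and the last of them is $\min\boldsymbol b$. The greedy solution of (11) gives $F_a=0$ on $[e_0,\infty)$ and
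$$
F_a(\gamma)=2\sum_{l<k}w_l+\frac{2(e_{k-1}-\gamma)}{d_k}\qquad\text{on }[e_k,e_{k-1}].
$$

The summary on $J$ stores $e_0$ and, unsorted, the items $k$ for which $(e_k,e_{k-1})$ meets $J$. There are at most $m+1$ of them, and they are consecutive in the above order. It also stores the sums of $w_l$ and of $d_lw_l$ over all earlier items.

Selection by rank, followed by one summation, yields the median event, which gives (S1). Weighted selection with weights $d_kw_k$ locates the piece containing a given $\gamma$, which gives (S2). Partitioning around the pieces that contain the new endpoints gives (S3). The displayed formula gives (S4). The same operations build the initial summary in time $\mathcal O(S)$.

Proposition 5.1 now yields $\gamma^\star$. One more weighted selection per action solves (11) at $\gamma^\star$, and the construction above yields the kernels in total time $\mathcal O(NAS)$. By convexity of $F_a$, (10) holds with $\sigma_a$ equal to minus the right derivative of $F_a$ at $\gamma^\star$. □

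#### A.2.2 Proof of results in Section 5.2

**Proof of Proposition 5.3.** *Part 1.* Equation (4) defines $\mu(\alpha)$ for all real $\alpha$. The hypograph of $\mu$ is the convex set $\{(\alpha,\mu):\sum_j[\hat p_j+\mu-\alpha b_j]_+\le1\}$. So $\mu$ and all $z_j$ are concave and continuous. Also $\mu(0)=0$, so $z_j(0)=\hat p_j\ge0$. Concavity now gives $z_j>0$ on $(0,\tau_j)$. If $0<\tau_j<\infty$, then $z_j(\tau_j)=0$, and concavity gives $z_j<0$ beyond $\tau_j$.

*Part 2.* Some $z_j(\alpha)$ is positive for every $\alpha$, so some exit time is infinite. By median search, find the solution $\kappa$ of
$$
\sum_{j:\hat p_j>0}(\kappa-b_j)+\sum_{j:\hat p_j=0}[\kappa-b_j]_+=0 .
$$
For small $\alpha>0$, the value $\mu=\alpha\kappa$ solves (4). Hence $\tau_j=0$ if and only if $\hat p_j=0$ and $b_j\ge\kappa$.

Among the other coordinates, $\tau_j=\infty$ if and only if $b_j=\min\boldsymbol b$. To see this, note that the sum in (4) is at most one at $\mu=\alpha\min\boldsymbol b$, so $\mu(\alpha)\ge\alpha\min\boldsymbol b$. Thus $z_k\ge0$ everywhere if $b_k=\min\boldsymbol b$, and part 1 excludes a finite positive exit time. If $b_j>b_k=\min\boldsymbol b$, then $z_k\le1$ gives $z_j(\alpha)\le2-\alpha(b_j-b_k)$, so $\tau_j$ is finite.

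*Part 3.* Between consecutive exit times a sample has a fixed support $\mathcal K$. By (4), $\mu$ is affine there, and its slope is the mean $\bar b$ of the $b_j$ with $j\in\mathcal K$. The slope of $\boldsymbol b^\top\boldsymbol p(\alpha)$ is then $-\sum_{j\in\mathcal K}(b_j-\bar b)^2\le0$. For $0<\alpha<T$, the support of the sample attaining $T$ contains a coordinate with $b_j>\min\boldsymbol b$ and one with $b_k=\min\boldsymbol b$, so its slope is negative. For $\alpha\ge T$, all supports consist of minimizers of $\boldsymbol b$. □

**Proof of Proposition 5.4.** For one sample and $\alpha\in I$, the number $\mu(\alpha)$ solves
$$
\sum_{j\text{ retained}}(\hat p_j+\mu-\alpha b_j)+\sum_{j\text{ pending}}[\hat p_j+\mu-\alpha b_j]_+-1=0.\tag{12}
$$
There is always a retained coordinate, so the left side is strictly increasing in $\mu$.

*Part 1.* By pooling, it suffices to find a $1/5$-splitter in time $\mathcal O(n)$ for a single sample with $n\ge1$ pending coordinates. View these coordinates as points $(b_j,\hat p_j)$ in the plane. We first construct an auxiliary point $(b^\circ,p^\circ)$.

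If $n=1$, take the only point. Otherwise let $b^\circ$ be a median of the $b_j$. Pair the $\lfloor n/2\rfloor$ points of smallest abscissa arbitrarily with the $\lfloor n/2\rfloor$ points of largest abscissa, with ties broken by index. On the segment joining each pair, choose a point of abscissa $b^\circ$. Let $p^\circ$ be a median of the ordinates of the chosen points.

The function $z^\circ(\alpha)=p^\circ+\mu(\alpha)-\alpha b^\circ$ is a convex combination of pending functions $z_j$. It is therefore concave, positive between zero and the first pending exit time, and negative after the last. So it has a unique positive zero $\alpha^\circ$, which lies in the interior of $I$, and it changes sign there.

Substitute $\mu=\alpha b^\circ-p^\circ$ into the left side of (12). By strict monotonicity in $\mu$, the resulting function of $\alpha$ has the sign of $-z^\circ(\alpha)$ on $I$. It is an explicit affine function plus $n$ positive parts. Median search finds $\alpha^\circ$ in time $\mathcal O(n)$.

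If $n=1$, then $\alpha^\circ$ is the exit time. Otherwise consider a pair whose chosen ordinate is at least $p^\circ$. A convex combination of its two values $z_j(\alpha^\circ)$ is at least $z^\circ(\alpha^\circ)=0$. By Proposition 5.3, one member of the pair has $\tau_j\ge\alpha^\circ$. Likewise, a pair whose chosen ordinate is at most $p^\circ$ has a member with $\tau_j\le\alpha^\circ$. The pairs are disjoint, and there are at least $\lceil\lfloor n/2\rfloor/2\rceil\ge n/5$ of each kind. So $\alpha^\circ$ is a $1/5$-splitter.

*Part 2.* At most $m$ samples have pending coordinates. For each of them, solve (12) for $\mu$ by median search. The stored sums and the pending list then give its payoff and cost. The other samples are covered by the two stored polynomials.

To restrict the table, compute the signs of the pending $z_j$ at the new endpoints. By Proposition 5.3, these signs identify the newly dropped and retained coordinates, which we add to the stored sums. If a sample has no pending coordinate left, (12) gives its $\mu$ as an affine function of $\alpha$. We then add its payoff and cost to the two polynomials.

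*Part 3.* Work on a copy of the table. While pending coordinates remain, find a splitter $\alpha^\circ$ by part 1. If $g(\alpha^\circ)\le\gamma$, make $\alpha^\circ$ the upper end of the interval. Otherwise make it the lower end. The interval still contains $\alpha(\gamma)$, and at least a tenth of the pending coordinates disappear. The total time is $\mathcal O(1+m)$. At the end, $g$ is a known affine function on the interval, and $\alpha(\gamma)$ is the least point of the interval at which $g\le\gamma$. □

**Proof of Theorem 5.5.** Fix an action and $\gamma\ge\min\boldsymbol b_a$, and put $\alpha=\alpha(\gamma)$. Then $g(\alpha)\le\gamma$ and $\alpha(g(\alpha)-\gamma)=0$. By the definition of the path (4), every $\boldsymbol p_a$ satisfies
$$
c_a(\boldsymbol p_a)\ge C(\alpha)-2\alpha\big(y_a(\boldsymbol p_a)-\gamma\big).\tag{13}
$$
Hence $F_a(\gamma)=C(\alpha(\gamma))$.

Let the events be $g(0)=\hat y_a$ together with the values $g(\tau)$ at all finite positive exit times, counted with multiplicity. There are at most $NS+1$ of them. The summary on $J=[\gamma_1,\gamma_2]$ consists of $\hat y_a$ and the table on $I=[\alpha(\gamma_2),\alpha(\gamma_1)]$. By part 3 of Proposition 5.3, a finite positive exit time $\tau$ is interior to $I$ exactly when $g(\tau)$ is interior to $J$. Proposition 5.4 now provides the four operations.

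- **(S1)** Since $g$ is monotone, it maps a $1/10$-splitter of the pending exit times to a $1/10$-splitter of their events. Pool it with the event $\hat y_a$ if that event is interior to $J$. If there is no pending coordinate, return $\hat y_a$.
- **(S2)** Compute $\alpha(\gamma)$ and evaluate $C$ there.
- **(S3)** Compute $\alpha(\cdot)$ at the new endpoints and restrict the table.
- **(S4)** If $J\subseteq[\hat y_a,\infty)$, then $F_a=0$ on $J$. Otherwise $g$ is a known affine bijection from $I$ to $J$, and $C$ is a known quadratic on $I$. Return $C\circ g^{-1}$.

Part 2 of Proposition 5.3 builds the table on $[0,\infty)$ in time $\mathcal O(NS)$. Proposition 5.4 turns it into the initial summary within the same bound. Proposition 5.1 then gives $\gamma^\star$ in time $\mathcal O(NAS)$.

Finally, compute $\alpha(\gamma^\star)$ for each action from its table on $[0,\infty)$, and recover the kernels from (4) by median search. By (13), inequality (10) holds with $\sigma_a=2\alpha(\gamma^\star)$. □

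#### A.2.3 Proof of results in Sections 5.3 and 5.4

**Proof of Theorem 5.6.** In an inner problem of (3), start each coordinate at its lower bound $[\hat p_j-\theta]_+$. It is optimal to assign the remaining mass in increasing order of $b_j$, up to the upper bounds $\hat p_j+\theta$. Weighted selection finds the last coordinate that receives mass in time $\mathcal O(S)$, and one more pass writes down the minimizer. There are $NA$ such problems. Their minimizers are worst-case kernels, and a maximizing action in (3) is optimal. □

**Proof of Proposition 5.7.** Take $b_{aj}=j$ and $\theta=1/(3NS^3)$. For arbitrary samples and feasible $\boldsymbol p$, Jensen's inequality gives $\frac1N\sum_i\|\boldsymbol p_a^i-\hat{\boldsymbol p}_a^i\|_\infty\le\theta$ for every $a$. Hence
$$
|\gamma^\star-\max_a\hat y_a|\le S^2\theta=\frac1{3NS}.
$$
Run the algorithm with all samples uniform, so that all $\hat y_a$ are equal. If it reads fewer than $NA(S-1)$ entries, some sample has two unread coordinates $j<k$. Move the mass $1/S$ from $j$ to $k$ in that sample. The output of the algorithm does not change. However, $\max_a\hat y_a$ grows by at least $1/(NS)$, so $\gamma^\star$ grows by at least $1/(3NS)$. The algorithm is wrong on one of the two inputs. □
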